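\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\score}{\mathsf{score}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Electing Honest Committees:\\ Can a Simple Bet Replace the Chernoff Bound?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A blockchain that uses committee-based consensus depends on its users to elect a mostly honest
committee. Benhaim, Falk and Tsoukalas proved that approval voting fails to do so with probability
at most $2m^2e^{-\delta^2n/2}$, when $n$ voters vote independently on $m$ candidates and enough
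honest candidates are more likely to be approved than every dishonest one, by a margin $\delta$.
Their argument rests on the Chernoff--Hoeffding inequality. We give a self-contained proof of the
full theorem in three short steps. It applies Markov's inequality once, to a sum of products of
linear factors, and the exponential rate comes from the identity
$(1-\delta)(1+\delta)=1-\delta^2$. Under the same assumptions it gives the smaller bound
$\frac{m^2}{4}(1-\delta^2)^{n/2}$, whose exponential rate is the best possible in terms of
$\delta$ alone.
\end{abstract}

\section{Introduction}

Blockchains that hand their record-keeping to a small elected committee face a basic question: why
should poorly informed users be expected to elect the right people? The committee's consensus
protocol tolerates only a limited fraction of dishonest members, typically a third, so a single bad
election can compromise the chain.

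\citet{BFT} answer this question for approval voting, the rule used by EOS. Optimal strategies in
their model are hard to compute, but their main theorem shows that optimal play is unnecessary. If
voters act independently, and enough honest candidates enjoy a fixed advantage in approval
probability, then the chance of a dishonest committee decays exponentially in the number of voters.

\subsubsection*{Research Questions}

The original proof takes its exponential estimate from the Chernoff--Hoeffding inequality, which
describes how far each candidate's score can stray from its mean. An election, however, turns only
on who is ahead of whom. This raises two questions. First, can the theorem be proved directly, with
less work than it takes to establish that inequality? Second, must such a proof give up anything in
the bound?

\subsubsection*{Summary of Model}

There are $n$ voters and $m$ candidate block producers, each of whom is honest or dishonest. Every
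voter approves a set of candidates, and the $k$ most approved are elected, with ties settled by an
adversary. Given the candidates' types, different voters' ballots are independent. We assume that
there is a set of honest candidates, large enough to form the required supermajority, whose members
every voter approves with probability at least $\delta$ higher than any dishonest candidate. No
other restriction is placed on voting strategies.

\subsubsection*{Summary of Results}

Under these assumptions, we prove that the election fails with probability at most
$\frac{m^2}{4}(1-\delta^2)^{n/2}$ (Theorem~\ref{thm:main}), which implies the theorem of
\citet{BFT}. The proof follows a gambler who bets a fraction $\delta$ of her wealth, ballot after
ballot, on a dishonest candidate against an honest one. Her expected final wealth is at most
$(1-\delta^2)^n$. If her candidate wins or ties, she ends with at least $(1-\delta^2)^{n/2}$.
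Markov's inequality does the rest. The argument needs no concentration inequality, moment generating
function, convexity or optimization.

Counting more carefully in the same proof lowers the prefactor to $2m$ for the usual two-thirds
supermajority (Corollary~\ref{cor:linear}). A two-candidate example shows that the base
$\sqrt{1-\delta^2}$ cannot be lowered (Proposition~\ref{prop:tight}). The proofs are in
Appendix~\ref{app:proofs}, and the proof of the main theorem takes less than half a page.

\section{Literature Review}

The result we reprove is Theorem~3 in the November 2022 arXiv version of \citet{BFT}. The model is
theirs, as is the observation that a failed election forces some honest candidate to tie with or
lose to a dishonest one. They bound the probability of this event by applying the inequality of
\citet{Hoeffding} to each of the two scores.

The theorem belongs to the family of jury theorems that begins with \citet{Condorcet}. Hoeffding's
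inequality followed by a union bound is the usual route to such results. \citet{CPS} take it to
recover a true ranking from noisy votes, and \citet{HIEX} take it to show that approval voting finds
the best projects in unit-cost participatory budgeting.

A separate literature looks for elementary proofs of Chernoff bounds
\citep{IK,LinialLuria,Kuszmaul}; see \citet{Mulzer} for a survey. These works treat general
deviations from the mean. We need only the event that one score fails to exceed another, and this
event has a symmetry that shortens the argument.

Both ingredients of our proof have precedents. The first is the wealth of a gambler who stakes a
fixed fraction on each round, which is due to \citet{Kelly}. Bounding probabilities by a gambler's
wealth goes back to \citet{Ville}, and \citet{WSR} develop products of linear factors into a general
method for concentration. The second is the pairing of favorable with unfavorable outcomes. It
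appears in the textbook amplification lemma for randomized algorithms \citep[Lemma~10.5]{Sipser},
which is the closest earlier argument that we know. That proof bounds the probability of each bad
sequence of identical two-valued trials, and then counts sequences. It does not apply as it stands
to voters who differ from one another and who may approve both or neither of two candidates. We
apply the pairing to the gambler's wealth instead, where these features cost nothing. Related algebra
also appears in the analysis of boosting \citep{SS}.

Our contribution is the resulting proof. The tail bound for a single pair of candidates is not new,
as it is a special case of \citet[Theorem~1]{Hoeffding}.

\section{Preliminaries}

Write $[n]=\{1,\dots,n\}$ for the voters and $[m]$ for the candidates, and let $1\le k\le m$.

\begin{definition}[$k$-winner Approval Voting]\label{def:approval}
Let $x_{ij}=1$ if voter $i$ approves candidate $j$, and $x_{ij}=0$ otherwise. Put
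$\score(j)=\sum_{i=1}^n x_{ij}$. The elected committee $\T$ is a set of $k$ candidates such that
$\score(j)\ge\score(j')$ whenever $j\in\T$ and $j'\notin\T$. If several sets qualify, an adversary
who sees all the ballots chooses among them.
\end{definition}

This covers the case in which fewer than $k$ candidates receive votes, since the remaining seats are
then decided by a tie at score zero.

\begin{definition}[Honest Committee]\label{def:honest}
Fix a tolerance $\rho\in[0,1)$. The committee is \emph{honest} if it has at least $(1-\rho)k$ honest
members, and \emph{dishonest} otherwise.
\end{definition}

\citet{BFT} denote the tolerance by $p$. Its usual value is $1/3$.

\section{Model}\label{sec:model}

We fix the type of every candidate, and all probabilities are conditional on these types. Let $\cM$
be the set of dishonest candidates, and let $p_{ij}=\Pr[x_{ij}=1]$.

The ballots $(x_{i1},\dots,x_{im})$, for $i\in[n]$, are assumed to be independent of one another.
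In \citet{BFT}, this holds because each voter acts on her own independent noisy signals, and their
proof uses it to treat scores as Poisson binomial variables.

Ballots need not be identically distributed, and the entries of a single ballot may depend on each
other in any way. The model therefore includes threshold voting, cardinal voting (approving a fixed
number of top candidates), and any cap on the number of approvals.

\section{Analysis}\label{sec:analysis}

We first state the main result and explain the idea behind it (Section~\ref{sec:main}). We then
examine the prefactor and the exponential rate (Section~\ref{sec:sharp}).

\subsection{Exponential Convergence (Main Result)}\label{sec:main}

\begin{theorem}[Exponential Convergence]\label{thm:main}
Suppose that the ballots are independent, and that there are a set $\cH$ of honest candidates with
$|\cH|\ge(1-\rho)k$ and a number $\delta\in(0,1]$ such that
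\begin{equation}\label{eq:gap}
  p_{ih}\ge p_{id}+\delta \qquad\text{for all } i\in[n],\ h\in\cH,\ d\in\cM .
\end{equation}
Then
\begin{equation}\label{eq:bound}
  \Pr[\T\text{ is dishonest}]
  \;\le\; |\cH|\,|\cM|\,(1-\delta^2)^{n/2}
  \;\le\; \frac{m^2}{4}\,e^{-\delta^2n/2}.
\end{equation}
In particular, for fixed $m$ and $\delta$, the probability of an honest committee tends to $1$
exponentially fast as $n\to\infty$.
\end{theorem}

\begin{remark}[The original statement]
\citet{BFT} assume that
$\min_{i\in[n],\,h\in\cH}p_{ih}\ge\max_{i\in[n],\,d\in\cM}p_{id}+\delta$ for some $\delta>0$, and
conclude that the committee is honest with probability at least $1-2m^2e^{-\delta^2n/2}$. Their
assumption implies \eqref{eq:gap}, and \eqref{eq:bound} implies their conclusion. The restriction
$\delta\le1$ loses nothing: it is automatic if $\cM\neq\emptyset$, and every committee is honest if
$\cM=\emptyset$.
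\end{remark}

To see why the theorem holds, fix $h\in\cH$ and $d\in\cM$, and open the ballots one at a time. A
gambler starts with one unit and backs $d$. Her wealth is multiplied by $1+\delta$ when a ballot
approves $d$ but not $h$, and by $1-\delta$ when it approves $h$ but not $d$. Other ballots leave it
unchanged. By \eqref{eq:gap}, her expected wealth is multiplied by at most $1-\delta^2$ with
\emph{every} ballot.

Now suppose that $d$ wins or ties. Then each lost bet can be matched with a different bet that she
won, and a matched pair multiplies her wealth by $(1-\delta)(1+\delta)=1-\delta^2$. So she pays this
factor at most once for every \emph{two} ballots. She ends up exponentially richer than expected,
which can happen only with exponentially small probability.

\subsection{The Prefactor and the Rate}\label{sec:sharp}

The proof of Theorem~\ref{thm:main} uses only one of the dishonest members of a failed committee.
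Using all of them makes the prefactor linear in $m$ when $\rho=1/3$.

\begin{corollary}[Linear Prefactor]\label{cor:linear}
Under the assumptions of Theorem~\ref{thm:main}, with $r=\lceil(1-\rho)k\rceil$,
\[
  \Pr[\T\text{ is dishonest}]\;\le\;\frac{r}{k-r+1}\,|\cM|\,(1-\delta^2)^{n/2}.
\]
For $\rho=1/3$, this is at most $2m(1-\delta^2)^{n/2}$.
\end{corollary}

A linear prefactor can also be obtained by rearranging the original argument. The corollary shows
that the shorter proof does not give this up. The next result shows that it loses nothing in the
exponential rate either.

\begin{proposition}[Optimality of the Rate]\label{prop:tight}
For every $\delta\in(0,1)$ and every even $n$, there is an election with $m=2$ and $k=1$ that
satisfies the assumptions of Theorem~\ref{thm:main} and has
\[
  \Pr[\T\text{ is dishonest}]\;\ge\;\frac{(1-\delta^2)^{n/2}}{n+1}.
\]
\end{proposition}

\section{Direct vs.\ Concentration-based Arguments: Comparison of Proofs}

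The original proof bounds the lower tail of an honest score and the upper tail of a dishonest score.
It then takes one union bound over the two tails and another over all pairs. A natural shortcut is to
apply Hoeffding's inequality once, to the differences $D_i=x_{ih}-x_{id}$. In both versions, the
cited inequality supplies the whole exponential estimate.

To compare like with like, one must write out the proof of that inequality. For the differences, this
means introducing a parameter $\lambda>0$, applying Markov's inequality to
$\exp(-\lambda\sum_iD_i)$, using convexity to obtain
\[
  e^{-\lambda D_i}\le\cosh\lambda-D_i\sinh\lambda,
\]
and then choosing $\lambda$ and evaluating the result. At the best choice, $\tanh\lambda=\delta$,
the right-hand side equals $(1-\delta D_i)/\sqrt{1-\delta^2}$. Our linear factor is thus the
quantity at which that method eventually arrives. The simplification is that one can start from this
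factor and justify it by pairing, which removes the parameter, the exponential, the convexity step
and the optimization. Table~\ref{tab:compare} summarizes the comparison.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Proof & Source of the exponential decay & Failure bound\\
\midrule
\citet{BFT} & Hoeffding's inequality, twice per pair & $2m^2e^{-\delta^2n/2}$\\
Score differences & Hoeffding's inequality, once per pair & $|\cH||\cM|\,e^{-\delta^2n/2}$\\
This paper & $(1-\delta)(1+\delta)=1-\delta^2$ & $|\cH||\cM|\,(1-\delta^2)^{n/2}$\\
\bottomrule
\end{tabular}
\caption{Three routes to exponential convergence. \emph{Key takeaway:} the direct argument needs no
concentration inequality, and its bound is at least as strong as the other two.}
\label{tab:compare}
\end{table}

\section{Discussion and Conclusion}

With independent ballots and a gap in approval probabilities, the exponential convergence of
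approval voting follows from one expectation and one pairing. We close with an extension and two
limitations.

\textbf{Stake-weighted voting:}
Suppose that voter $i$ has weight $w_i\in(0,1]$, that scores are weighted accordingly, and that
$S=\sum_iw_i$. Under the assumptions of Theorem~\ref{thm:main}, the bound \eqref{eq:bound} then holds
with $S$ in place of $n$. To see this, raise the $i$th factor in \eqref{eq:W} to the power $w_i$. By
Jensen's inequality its mean is at most $(1-\delta^2)^{w_i}$, and the rest of the proof goes through
with $a$ and $b$ read as total weights. When the weights are very unequal, Hoeffding's inequality can
give a better exponent.

\textbf{The gap:}
Like the original theorem, ours takes $\delta$ as given. We do not address how large a gap a
particular signal model or voting strategy produces.

\textbf{Correlated voters:}
Some restriction on dependence between voters is necessary. If everyone copies one ballot, the
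failure probability does not depend on $n$ at all. Voters who share their signals therefore fall
outside both the original proof and this one.

\begin{thebibliography}{99}

\bibitem[Benhaim et~al.(2023)]{BFT}
Benhaim A, Falk BH, Tsoukalas G (2023) Scaling blockchains: Can committee-based consensus help?
\emph{Management Science} 69(11):6525--6539. Statements are cited from arXiv:2110.08673, version
dated November 22, 2022.

\bibitem[Caragiannis et~al.(2016)]{CPS}
Caragiannis I, Procaccia AD, Shah N (2016) When do noisy votes reveal the truth?
\emph{ACM Transactions on Economics and Computation} 4(3), Article 15.

\bibitem[Condorcet(1785)]{Condorcet}
Condorcet, Marquis de (1785) \emph{Essai sur l'application de l'analyse \`a la probabilit\'e des
d\'ecisions rendues \`a la pluralit\'e des voix} (Imprimerie Royale, Paris).

\bibitem[Han et~al.(2026)]{HIEX}
Han Q, Ivaniuk A, Elkind E, Xia L (2026) Truth-revealing participatory budgeting. arXiv:2601.17538.

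\bibitem[Hoeffding(1963)]{Hoeffding}
Hoeffding W (1963) Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association} 58(301):13--30.

\bibitem[Impagliazzo and Kabanets(2010)]{IK}
Impagliazzo R, Kabanets V (2010) Constructive proofs of concentration bounds.
\emph{Proceedings of APPROX/RANDOM}, 617--631.

\bibitem[Kelly(1956)]{Kelly}
Kelly JL (1956) A new interpretation of information rate.
\emph{Bell System Technical Journal} 35(4):917--926.

\bibitem[Kuszmaul(2025)]{Kuszmaul}
Kuszmaul W (2025) A simple and combinatorial approach to proving Chernoff bounds and their
generalizations. arXiv:2501.03488.

\bibitem[Linial and Luria(2014)]{LinialLuria}
Linial N, Luria Z (2014) Chernoff's inequality: A very elementary proof. arXiv:1403.7739.

\bibitem[Mulzer(2018)]{Mulzer}
Mulzer W (2018) Five proofs of Chernoff's bound with applications. arXiv:1801.03365.

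\bibitem[Schapire and Singer(1999)]{SS}
Schapire RE, Singer Y (1999) Improved boosting algorithms using confidence-rated predictions.
\emph{Machine Learning} 37(3):297--336.

\bibitem[Sipser(2013)]{Sipser}
Sipser M (2013) \emph{Introduction to the Theory of Computation}, 3rd ed. (Cengage Learning,
Boston).

\bibitem[Ville(1939)]{Ville}
Ville J (1939) \emph{\'Etude critique de la notion de collectif} (Gauthier-Villars, Paris).

\bibitem[Waudby-Smith and Ramdas(2024)]{WSR}
Waudby-Smith I, Ramdas A (2024) Estimating means of bounded random variables by betting.
\emph{Journal of the Royal Statistical Society, Series B} 86(1):1--27.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\delta<1$, since the case $\delta=1$ follows by letting $\delta\uparrow1$. Define
\begin{equation}\label{eq:W}
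  W=\sum_{h\in\cH}\ \sum_{d\in\cM}\ \prod_{i=1}^n\bigl(1-\delta\,(x_{ih}-x_{id})\bigr).
\end{equation}

\emph{Step 1: $W$ is small on average.}
The $n$ factors of each product are positive and independent. By \eqref{eq:gap}, the $i$th has mean
$1-\delta(p_{ih}-p_{id})\le1-\delta^2$. Hence $\E[W]\le|\cH||\cM|(1-\delta^2)^n$.

\emph{Step 2: $W$ is large if the election fails.}
A dishonest committee has fewer than $(1-\rho)k$ honest members, so it omits some $h\in\cH$ and
contains some $d\in\cM$. Thus $\score(h)\le\score(d)$. Say that $a$ voters approve $h$ but not $d$,
and $b$ voters approve $d$ but not $h$. Then $a\le b$ and $a+b\le n$, so $a\le n/2$. Keeping only
the term of this pair,
\begin{equation}\label{eq:pair}
  W\;\ge\;(1-\delta)^a(1+\delta)^b\;\ge\;(1-\delta^2)^a\;\ge\;(1-\delta^2)^{n/2}.
\end{equation}

\emph{Step 3: Markov's inequality.}
Since $W\ge0$,
\[
  \Pr[\T\text{ is dishonest}]\;\le\;\frac{\E[W]}{(1-\delta^2)^{n/2}}
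  \;\le\;|\cH||\cM|\,(1-\delta^2)^{n/2}.
\]
The second inequality in \eqref{eq:bound} follows from $|\cH|+|\cM|\le m$ and
$1-\delta^2\le e^{-\delta^2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Again assume that $\delta<1$. Shrink $\cH$ to exactly $r$ members, so that Step~1 gives
$\E[W]\le r|\cM|(1-\delta^2)^n$. A dishonest committee omits some $h\in\cH$ and contains at least
$k-r+1$ members $d\in\cM$. As in \eqref{eq:pair}, each of these pairs $(h,d)$ contributes at least
$(1-\delta^2)^{n/2}$ to $W$. Markov's inequality gives the first claim. If $\rho=1/3$, then
$3r\le2k+2$, which is the same as $r\le2(k-r+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Take one honest and one dishonest candidate. Each voter independently approves exactly one of them,
choosing the honest one with probability $(1+\delta)/2$. Then \eqref{eq:gap} holds with equality. A
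tie lets the adversary seat the dishonest candidate, and it has probability
\[
  \binom{n}{n/2}\,2^{-n}\,(1-\delta^2)^{n/2}\;\ge\;\frac{(1-\delta^2)^{n/2}}{n+1},
\]
because $\binom{n}{n/2}$ is the largest of $n+1$ binomial coefficients that sum to $2^n$.
\end{proof}

\end{document}
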